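\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\CV}{\mathit{CV}}
\newcommand{\Rext}{R^2_{\mathit{ext}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\calK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A note on extrapolating cross-validated $R^2$ to larger datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $n$ data points suffice to estimate the out-of-sample $R^2$ that
ridge regression will reach on $m$ points if and only if $m=o(n\log^2 n)$. The
best possible error is $n^{-\Theta(\sqrt{n/m})}$, and a form of
cross-validation attains it. This holds for bounded features with bounded
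kurtosis, in any dimension, and without assuming a linear model.
\end{abstract}

\section{Background}

The out-of-sample $R^2$ of a predictor compares its squared error on a new
point $(x,y)$ with the variance of the target. For a linear predictor
$\theta$ it is
\[
	1-\frac{\Err(\theta)}{\Var y},\qquad \Err(\theta)=\E(y-\ip{\theta}{x})^2 .
\]
On a dataset of $n$ points it is usually measured by cross-validation.
\v{Z}liobait\.e and Tatti~\cite{ZT} gave the normalization under which the
naive baseline scores zero in leave-one-out cross-validation. Standard errors
are studied in~\cite{HWM}, and accuracy in high dimensions in~\cite{Zou}.

Cross-validation scores models trained on fewer than $n$ points. When the
dataset is small and the score is low, it does not tell whether the features
are useless or the data are merely too few. To decide this we need the $R^2$
that the same method would reach on $m>n$ points. In practice one fits a
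parametric learning curve to the cross-validated scores~\cite{VL}, or uses a
formula that takes population quantities as input~\cite{DW,Tipton}. Neither
tells how far ahead the data themselves determine the answer.

The closest work is by Kong and Valiant~\cite{KV}, who raise this question and
treat the endpoint $m=\infty$. They estimate the $R^2$ of the best linear
predictor from fewer points than dimensions, using unbiased estimates of
polynomials in the covariance matrix, and they give lower bounds. For unknown
covariance they assume a linear model with independent noise, and features
that are a linear image of independent coordinates. Their error has a factor
$k^{O(k)}$ at degree $k$. Related bounds for population quantities are
in~\cite{VG,Lu}. For the number of unseen species, Good and Toulmin~\cite{GT}
extrapolate from $n$ to $2n$ observations, and Orlitsky, Suresh and
Wu~\cite{OSW} showed that the limit is of order $n\log n$. To our knowledge no
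such limit was known for the learning curve of a regression method. We
determine it for ridge regression.

\section{Extrapolated $R^2$}

Let the features lie in an infinite-dimensional separable Hilbert space $H$,
which covers every finite dimension as well. Fix $L\ge4$, and let
$\mathcal P$ be the set of all distributions of $(x,y)$ such that
\begin{equation}\label{eq:class}
	\|x\|\le1,\qquad
	\E\ip{v}{x}^4\le L\bigl(\E\ip{v}{x}^2\bigr)^2\ \text{ for all } v\in H,\qquad
	\E y^4\le L,\qquad \Var y\ge\tfrac12 .
\end{equation}
Nothing else is assumed about $\Sigma=\E xx^T$, or about how $y$ depends on
$x$. Data points are independent and identically distributed. Ridge
regression on $m$ points, and its expected out-of-sample $R^2$, are
\[
	\hat\theta=\arg\min_\theta\sum_{i=1}^m(y_i-\ip{\theta}{x_i})^2+\lambda\|\theta\|^2,
	\qquad
	R^2(m,\lambda)=1-\frac{\E\,\Err(\hat\theta)}{\Var y}.
\]
We assume $\lambda\ge\lambda_0$ for an arbitrary fixed $\lambda_0>0$. A
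constant $\lambda$ is the natural scale here, as it corresponds to a Gaussian
prior with a fixed signal-to-noise ratio. Throughout, $c$ and $C$ are positive
constants that depend only on $L$ and $\lambda_0$ and may change from line to
line, and $n$ exceeds such a constant.

\begin{theorem}\label{thm:main}
Let $m\ge n$, $\lambda\ge\lambda_0$, and $t=m/(\lambda n)$.
\begin{enumerate}
\item[(i)] There is a score $\Rext$, computed from $n$ data points, such that
for every distribution in $\mathcal P$
\[
	\E\bigl|\Rext-R^2(m,\lambda)\bigr|\le C\,n^{-c/\sqrt{1+t}} .
\]
The bound also holds with $R^2(m,\lambda)$ replaced by the realized value
$1-\Err(\hat\theta)/\Var y$. It can also be attained with a supremum over all
penalties $\lambda'\ge\lambda$ inside the expectation.
\item[(ii)] If $\lambda\le\min(n,m/n)$, then for every score $\hat R^2$
computed from $n$ data points there is a distribution in $\mathcal P$ such that
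\[
	\E\bigl|\hat R^2-R^2(m,\lambda)\bigr|\ge c\,n^{-C/\sqrt{1+t}} .
\]
\end{enumerate}
In particular, for fixed $\lambda$, the value $R^2(m,\lambda)$ can be estimated
consistently, uniformly over $\mathcal P$, if and only if $m=o(n\log^2n)$.
\end{theorem}

Thus any fixed multiple of the present sample size can be reached with a
polynomially small error. By the last claim in (i), this includes the $R^2$
under the best choice of the penalty $\lambda'\ge\lambda_0$.

The score is defined as follows. We may assume that we have $3n$ points, as
this only changes the constants, and we split them into three chunks of size
$n$. Write $\mu=\lambda/m$ and
\[
	\rho=C_0/n,\qquad \delta=c_1/(1+t),\qquad D=\lfloor c_2\log n\rfloor .
\]
The constants $C_0,C_1\ge1$ and $c_1,c_2\in(0,1)$ are fixed in the proof. A
scalar added to an operator stands for that multiple of the identity.

The first chunk is used for rescaling. Let $\hS_0$ be the average of
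$x_ix_i^T$ over it, and $M=C_1(\hS_0+\rho+\mu)$. For any other point put
$u=M^{-1/2}x$, and let $\tilde y$ be $y$ clipped to $[-\sqrt n,\sqrt n]$.

Next we replace the matrix inverse in ridge regression by a polynomial. With
$T_D$ the Chebyshev polynomial, let
\[
	Q(a)=T_D\Bigl(\frac{1+\delta-2a}{1-\delta}\Bigr)\Big/\,T_D\Bigl(\frac{1+\delta}{1-\delta}\Bigr),
	\qquad P(a)=\frac{1-Q(a)}{a}.
\]
For a training set $S$ of any size define
\begin{equation}\label{eq:learner}
	\tilde\theta_S=M^{-1/2}P(A_S)\,b_S,\qquad
	A_S=\mu M^{-1}+\frac1m\sum_{i\in S}u_iu_i^T,\qquad
	b_S=\frac1m\sum_{i\in S}\tilde y_iu_i .
\end{equation}
Note that the sums are divided by $m$, \emph{not} by $|S|$.

Finally we cross-validate. Let $\CV(j)$ be the mean of
$(\tilde y-\ip{\tilde\theta_S}{x})^2$ over the third chunk, averaged over all
subsets $S$ of size $j$ of the second chunk. We will see that $\CV(j)$ is
exactly a polynomial in $j$, of degree at most $2D$. Its value at $j=m$ is
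\begin{equation}\label{eq:newton}
	\CV(m)=\sum_{d=0}^{2D}\binom md\sum_{j=0}^d(-1)^{d-j}\binom dj\CV(j),
\end{equation}
and we set
\[
	\Rext=1-\frac{\CV(m)\text{ clipped to }[0,C]}{\max(\text{sample variance of }y,\ 1/2)} .
\]

The constants in the two exponents of Theorem~\ref{thm:main} do not match.
Also, Eq.~(\ref{eq:newton}) involves $n^{O(\log n)}$ subsets, and we make no
claim about its cost in practice.

The kurtosis condition in Eq.~(\ref{eq:class}) cannot be dropped, even for
$m=2n$ and $\lambda=1$. Let $y$ be a random sign and $x=y/\sqrt n$, so that
$\Err(\hat\theta)=1/9$. Now replace $x$ by $1$ with probability $1/(10n)$. If
this affects $k$ training points, the error is $(1-f)^2+f^2/10+o(1)$ with
$f=2/(3+k)$, which exceeds $1/9+0.04$. Yet a dataset of $n$ points is
unchanged with probability at least $0.9$.

The next two sections prove the two parts of the theorem. Pairing polynomial
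approximation in the upper bound with moment matching in the lower bound is a
standard plan for estimating functionals~\cite{LNS,WY,KV}. The main work is to
show that degree $D$ costs only a factor $C^D$ in variance, for every $m$ and
under fourth moments alone.

\section{How this works}

We first need two bounds on sample covariance operators, with no logarithmic
loss. The lower one is a standard truncation argument, in the spirit
of~\cite{KM,Oliveira}.

\begin{proposition}\label{prop:lower}
Let $\hS$ be the average of $x_ix_i^T$ over $N$ points. If $C_0$ is large
enough, then with probability at least $1-e^{-cN}$ we have
$\hS+C_0/N\succeq\frac12(\Sigma+C_0/N)$.
\end{proposition}

\begin{proof}
Let $v$ range over the set $v^T(\Sigma+C_0/N)v\le1$, and put
$h(s)=\min(s^2,8L)$. By Eq.~(\ref{eq:class}),
$\E h(\ip vx)\ge v^T\Sigma v-1/8$. Symmetrization and contraction, with random
signs $\epsilon_i$, give
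\[
	\E\sup_v\Bigl(\E h(\ip vx)-\frac1N\sum_ih(\ip v{x_i})\Bigr)
	\le C\,\E\Bigl\|(\Sigma+C_0/N)^{-1/2}\frac1N\sum_i\epsilon_ix_i\Bigr\|
	\le \frac{C}{\sqrt{C_0}}\le\frac18 .
\]
By McDiarmid's inequality the supremum is at most $1/4$ with probability
$1-e^{-cN}$. Then $v^T\hS v\ge v^T\Sigma v-1/2$ for all such $v$, which is the
claim.
\end{proof}

An upper bound of the following kind is due to Tikhomirov~\cite{Tikhomirov},
with a polynomially small failure probability. We need moments up to order
$\log n$, so we give a different proof. It uses the standard Fock space
description of a Poisson process and the Mecke formula; see~\cite{LP}.

\begin{proposition}\label{prop:upper}
Let $N\ge n$, and let $z_1,\dots,z_N$ be independent copies of a vector $z$
such that
\begin{equation}\label{eq:z}
	\|z\|^2\le n\quad\text{and}\quad \E\ip zv^4\le\|v\|^4\ \text{ for all }v .
\end{equation}
Then $\Gamma_N=\frac1N\sum_iz_iz_i^T$ satisfies $\E\|\Gamma_N\|^q\le C^q$ for
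$1\le q\le\log n$. In particular $\|\Gamma_N\|\le eC$ with probability at
least $1-1/n$.
\end{proposition}

\begin{proof}
Let $\nu$ be $2N$ times the law of $w=z/\sqrt N$. Then $\|w\|\le1$, and for
unit vectors $v$
\begin{equation}\label{eq:nu}
	\int\ip wv^2d\nu\le2,\qquad \int\ip wv^4d\nu\le\frac2n,\qquad \int\|w\|^2d\nu\le2n .
\end{equation}
Let $\Gamma$ be the sum of $ww^T$ over a Poisson process with intensity $\nu$.
The process has at least $N$ points with probability at least $1/2$, so
$\E\|\Gamma_N\|^q\le2\E\|\Gamma\|^q$. Put $k=\lceil\log n\rceil$. By the Mecke
formula,
\[
	\E\|\Gamma\|^{k+1}\le\E\tr\Gamma^{k+1}=\int w^T\,\E(\Gamma+ww^T)^k\,w\,d\nu
	\le2n\sup_{\|B\|\le1}\|\E(\Gamma+B)^k\| .
\]
As $n\le e^k$, it is enough to show that $\|\E(\Gamma+B)^k\|\le C^k$.

Consider vector-valued functions $\psi$ of a finite multiset $I$ of points,
with the norm
$\|\psi\|^2=\int\|\psi(I)\|^2dI$, where $dI$ is the measure
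$\nu^{\otimes d}/d!$ on multisets of size $d$. This measure satisfies
\begin{equation}\label{eq:swap}
	\int\sum_{w\in I}f(w,I-w)\,dI=\iint f(w,I)\,d\nu(w)\,dI .
\end{equation}
Define
\[
	(\calK\psi)(I)=\Bigl(B+\int ww^Td\nu\Bigr)\psi(I)
	+\sum_{w\in I}ww^T\psi(I)
	+\int ww^T\psi(I+w)\,d\nu
	+\sum_{w\in I}ww^T\psi(I-w).
\]
If $\psi_v$ equals $v$ at $\emptyset$ and zero elsewhere, then
$\E(\Gamma+B)^kv=(\calK^k\psi_v)(\emptyset)$. To see this, expand the power
and group the terms by which factors use the same point. By the multivariate
Mecke formula, each distinct point is integrated against $\nu$. Read a term
from right to left, and let $I$ hold the points that have been used and will
be used again. A factor is then $B$ or a point used only once, an intermediate
use of a point, a last use, or a first use. These are the four terms of
$\calK$. Only multisets with $|I|\le k$ occur.

Call $w$ and $w'$ \emph{close} if $|\ip w{w'}|>1/k$. Let $s(I)$ be the least
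number of points whose removal from $I$ leaves no close pair. The Gram matrix
of the remaining points has norm at most $2$, by its row sums. Hence
\begin{equation}\label{eq:gram}
	\Bigl\|\sum_{w\in I}ww^T\Bigr\|\le\min(s(I)+2,\ k).
\end{equation}
Write $\calK=\calK_0+\calK_1$, where $\calK_1$ is the part of the fourth term
in which $w$ is close to some point of $I-w$. Suppose that $\psi$ is supported
on $s(I)\le s$. Then so is $\calK_0\psi$, and $\calK_1\psi$ is supported on
$s(I)\le s+1$.

On such $\psi$ the first two terms of $\calK_0$ have norms at most $3$ and
$s+2$. By Eqs.~(\ref{eq:nu}) and~(\ref{eq:gram}), the squared norms of its
third and fourth terms at $I$ are at most
\[
	2\int\ip w{\psi(I+w)}^2d\nu\qquad\text{and}\qquad
	(s+2)\sum_{w\in I}\ip w{\psi(I-w)}^2 .
\]
By Eq.~(\ref{eq:swap}) each integrates to at most $2(s+2)\|\psi\|^2$. So
$\|\calK_0\psi\|\le C(s+1)\|\psi\|$.

By Markov's inequality, the points close to a given $I$ have $\nu$-measure at
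most $2k^5/n$. By Cauchy--Schwarz, the integral of $\ip wv^2$ over them is at
most $2k^{5/2}\|v\|^2/n$. Repeating the bound for the fourth term, now with
$k$ in Eq.~(\ref{eq:gram}), gives
$\|\calK_1\psi\|\le(2k^{7/2}/n)^{1/2}\|\psi\|\le e^{-k/3}\|\psi\|$.

Finally, expand $(\calK_0+\calK_1)^k\psi_v$ into $2^k$ products. A product
with $s$ factors $\calK_1$ has norm at most
$(C(s+1)e^{-s/3})^k\|v\|$, and $(s+1)e^{-s/3}$ is bounded.
\end{proof}

The next bound controls the variance of a product of sample covariances, in
which each point may carry a matrix weight. We complexify the space of $z$. If
$b$ lies in its tensor product with a space $V$, then $z^Tb$ is the
corresponding vector of $V$.

\begin{proposition}\label{prop:chain}
Let $z_1,\dots,z_N$ be as in Proposition~\ref{prop:upper}, let $V$ be a
finite-dimensional complex Hilbert space, and let
\[
	f=\ip{a}{B_0G_1B_1\cdots G_rB_r\,b},\qquad
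	G_l=\frac1N\sum_{i=1}^Nz_iz_i^T\otimes Y_{l,i},
\]
where the vectors $a,b$ and the operators $B_l,Y_{l,i}$ are non-random and
have norm at most one. If $4r\le\log n$, then $\E|f-\E f|^2\le C^rN^{-1/2}$.
\end{proposition}

\begin{proof}
Put $Z=1+\|\Gamma_N\|$. For every vector $v$ we have
$\sum_i\|z_i^Tv\|^2\le NZ\|v\|^2$. Hence $\|G_l\|\le Z$, also after one
summand is deleted. Let $f^{(i)}$ be $f$ with the $i$th summand deleted from
every $G_l$. Deleting it from one factor at a time gives
\[
	|f-f^{(i)}|\le\frac1N\sum_{l=1}^r\|z_i^Ta_l\|\,\|z_i^Tb_{l,i}\| .
\]
Here $a_l$ comes from the full factors to the left of $G_l$, so it is the same
for every $i$. The vector $b_{l,i}$ comes from the reduced factors to the
right, so it is independent of $z_i$. Both have norm at most $Z^{r-1}$.

Expand $\|z_i^Tb_{l,i}\|^2$ in a basis of $V$, and into real and imaginary
parts. Minkowski's inequality and Eq.~(\ref{eq:z}) then give
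$\E\|z_i^Tb_{l,i}\|^4\le\E\|b_{l,i}\|^4\le\E Z^{4r}$. Therefore
\[
	\E\sum_i\|z_i^Ta_l\|^2\|z_i^Tb_{l,i}\|^2
	\le\E\Bigl[NZ^{2r}\Bigl(\sum_i\|z_i^Tb_{l,i}\|^4\Bigr)^{1/2}\Bigr]
	\le N^{3/2}\,\E Z^{4r}.
\]
By the Efron--Stein inequality the variance is at most
$\sum_i\E|f-f^{(i)}|^2\le r^2N^{-1/2}\E Z^{4r}$, and
Proposition~\ref{prop:upper} bounds the last factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
A constant multiple of $(\Sigma+\rho)^{-1/2}x$ satisfies Eq.~(\ref{eq:z}). By
Propositions~\ref{prop:lower} and~\ref{prop:upper}, with probability at least
$1-2/n$,
\begin{equation}\label{eq:pilot}
	\tfrac12(\Sigma+\rho)\preceq\hS_0+\rho\preceq C(\Sigma+\rho).
\end{equation}
We condition on a first chunk with this property. Then a constant multiple of
$z=(\tilde y,u)$ also satisfies Eq.~(\ref{eq:z}).

We use two standard facts about $Q$. First, $|Q|\le2e^{-D\sqrt\delta}$ on
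$[\delta,1]$. Second, $|Q|\le1$ on $[0,1]$, so the absolute values of the
coefficients of $Q$ and of $P$ sum to at most $C^D$.

\emph{The two learners agree on $m$ points.}
Let $S$ be a new sample of size $m$. Let $\hS$ and $s_y^2$ be its averages of
$x_ix_i^T$ and $y_i^2$, and write $\|v\|_B^2=v^TBv$. Since
$1/m\le\mu/\lambda_0$, Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:future}
	\Sigma\preceq C(\hS+\mu)
\end{equation}
with probability $1-e^{-cm}$. In any case $\Sigma\preceq I\preceq Cm(\hS+\mu)$.
Ridge regression satisfies $\|\hat\theta\|_{\hS+\mu}\le s_y$, and
$\E s_y^4\le L$. So, by Cauchy--Schwarz, for every event $F$
\begin{equation}\label{eq:event}
	\E\|\hat\theta\|_\Sigma^2\mathbf 1_F\le C\Pr(F)^{1/2}+Cme^{-cm}.
\end{equation}
In particular $\E\,\Err(\hat\theta)\le C$. This is the clipping level in the
definition of $\Rext$.

Let $\mathcal E$ be the event that Eq.~(\ref{eq:future}) holds and
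$\hS\preceq C(\Sigma+\rho)$. By Proposition~\ref{prop:upper} it has
probability at least $1-2/n$. We have $A_S=M^{-1/2}(\hS+\mu)M^{-1/2}$ and
$\rho=C_0t\mu$. Choosing $C_1$ large and then $c_1$ small,
Eq.~(\ref{eq:pilot}) gives $\delta\preceq A_S\preceq1$ on $\mathcal E$.

Let $\theta'=M^{-1/2}A_S^{-1}b_S$, which is ridge regression on the clipped
targets. On $\mathcal E$,
\[
	\|\theta'-\tilde\theta_S\|_{\hS+\mu}=\|Q(A_S)A_S^{-1/2}b_S\|\le2e^{-D\sqrt\delta}s_y,
	\qquad
	\|\hat\theta-\theta'\|_{\hS+\mu}^2\le\frac1m\sum_{i\in S}(y_i-\tilde y_i)^2,
\]
and $\E(y-\tilde y)^2\le L/n$. Outside $\mathcal E$ we use
Eq.~(\ref{eq:event}) for $\hat\theta$. For $\tilde\theta_S$ we use
$\|\tilde\theta_S\|_\Sigma\le C^D(1+\|\frac1m\sum_Sz_iz_i^T\|)^D$, whose
fourth moment is at most $C^D$ by Proposition~\ref{prop:upper}. Altogether
\[
	\bigl(\E\|\hat\theta-\tilde\theta_S\|_\Sigma^2\bigr)^{1/2}\le
	\varepsilon:=Ce^{-D\sqrt\delta}+C^Dn^{-1/4}.
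\]
We take $c_2$ so small that $4(2D+1)\le\log n$, and that the factors $C^D$ in
$\varepsilon$ and in Eq.~(\ref{eq:sd}) below are at most $n^{1/8}$. Then
$\varepsilon\le Cn^{-c/\sqrt{1+t}}$. Write $\widetilde\Err$ for the error with
respect to $\tilde y$. The triangle inequality for the residuals in $L^2$
gives
\begin{equation}\label{eq:bias}
	\E\bigl|\Err(\hat\theta)-\widetilde\Err(\tilde\theta_S)\bigr|\le C\varepsilon .
\end{equation}

\emph{The extrapolation is unbiased.}
For any training set $S$, let $F(S)$ be the mean of
$(\tilde y-\ip{\tilde\theta_S}{x})^2$ over the third chunk. Expand it using
Eq.~(\ref{eq:learner}), and group the terms by the set $I$ of training points
that they use. This gives
\[
	F(S)=\sum_{I\subseteq S,\ |I|\le2D}f_I,
\]
where $f_I$ is a symmetric function of the points in $I$ that does not depend
on the rest of $S$. Let $\Phi_d$ be the sum of $f_I$ over all subsets of size
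$d$ of the second chunk. Then
\begin{equation}\label{eq:poly}
	\CV(j)=\sum_{d=0}^{2D}\binom jd\binom nd^{-1}\Phi_d .
\end{equation}
This is a polynomial in $j$, and Eq.~(\ref{eq:newton}) is Newton's formula for
its value at $m$. Its expectation is $\sum_d\binom md\E f_{\{1,\dots,d\}}$,
which equals $\E\,\widetilde\Err(\tilde\theta_S)$ for a new sample $S$ of size
$m$.

\emph{The variance is small.}
Let $\xi_i$ indicate whether point $i$ of the second chunk is in $S$. Let
$G=\frac1m\sum_i\xi_iz_iz_i^T$, and let $G'$ be the average of $z_iz_i^T$ over
the third chunk. Let $e=(1,0)$, and let $\Pi$ be the projection onto the $u$
component. Then $A_S=\mu M^{-1}+\Pi G\Pi$, $b_S=\Pi Ge$, and
\[
	F(S)=\bigl(e-P(A_S)b_S\bigr)^TG'\bigl(e-P(A_S)b_S\bigr).
\]
So $F(S)$ is a linear combination, with total absolute weight at most $C^D$,
of products $e^TB_0G_1B_1\cdots G_rB_re$. Here $r\le2D+1$, each $G_l$ is $G$
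or $G'$, and each $B_l$ is a non-random contraction.

Put $\tau=m/n$, and let $\Phi(\zeta)=\sum_d\Phi_d\zeta^d$ for complex $\zeta$
with $|\zeta|=\tau$. We get $\Phi(\zeta)$ from $F(S)$ by replacing each
monomial in the $\xi_i$ by $\zeta^d$, where $d$ is its number of distinct
variables. This replacement can be carried out with matrices. Let
\[
	J=vv^T,\qquad v=(\sqrt\zeta,\sqrt{1-\zeta})^T\in\mathbb C^2,
\]
with no complex conjugation. Then $J^2=J$, $J_{11}=\zeta$, and
$\|J\|=|\zeta|+|1-\zeta|\le3\tau$. Let $J_i$ act as $J$ on the $i$th factor of
$V=(\mathbb C^2)^{\otimes n}$, and let $\Omega=(1,0)^{\otimes n}$. The $J_i$
are commuting idempotents, and
$\ip{\Omega}{\prod_{i\in I}J_i\,\Omega}=\zeta^{|I|}$. Hence $\Phi(\zeta)$ is
the same linear combination of products, after the substitutions
\[
	e\mapsto e\otimes\Omega,\qquad B_l\mapsto B_l\otimes I,\qquad G'\mapsto G'\otimes I,\qquad
	G\mapsto\frac3n\sum_iz_iz_i^T\otimes\frac{J_i}{3\tau}.
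\]
The weights $J_i/(3\tau)$ are contractions, however large $m$ is. Apply
Proposition~\ref{prop:chain} to the $2n$ points of the last two chunks, giving
weight zero to the points that a factor does not use. It shows that
$\Phi(\zeta)$ has standard deviation at most $C^Dn^{-1/4}$. By Cauchy's
formula on $|\zeta|=\tau$, so does each $\tau^d\Phi_d$. Since
$\binom md/\binom nd\le2\tau^d$ for $d\le2D$, Eq.~(\ref{eq:poly}) gives
\begin{equation}\label{eq:sd}
	\bigl(\Var\CV(m)\bigr)^{1/2}\le C^Dn^{-1/4}\le n^{-1/8}.
\end{equation}

Together with Eq.~(\ref{eq:bias}) this shows that
$\E|\CV(m)-\E\,\Err(\hat\theta)|\le Cn^{-c/\sqrt{1+t}}$. Clipping does not
increase this error, and it limits the cost of a failure of
Eq.~(\ref{eq:pilot}) to $C/n$. Estimating $\Var y$ adds $Cn^{-1/2}$. This
proves the first claim.

\emph{The other two claims.}
For a sample $S$ of size $m$, the error $\widetilde\Err(\tilde\theta_S)$ is
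$F(S)$ with $G'$ replaced by $\E zz^T$. By Proposition~\ref{prop:chain} with
$N=m$ and $V=\mathbb C$, its standard deviation obeys the bound in
Eq.~(\ref{eq:sd}). So, by Eq.~(\ref{eq:bias}), $\Err(\hat\theta)$ is within
$Cn^{-c/\sqrt{1+t}}$ of its mean in $L^1$.

For the supremum we may assume $t\le\log^2n$, as otherwise the bound is
trivial. Write $\mu'=\lambda'/m$. The derivative of $\hat\theta$ in
$\log\mu'$ is $-\mu'(\hS+\mu')^{-1}\hat\theta$, whose
$\|\cdot\|_{\hS+\mu'}$ norm is at most $s_y$. The argument for
Eq.~(\ref{eq:event}) then shows that $\E\,\Err(\hat\theta)$ is $C$-Lipschitz
in $\log\mu'$. On $\mu'\ge n$ it varies by at most $Cn^{-1/2}$, because there
$\|\hat\theta\|^2\le s_y^2/n$. It is therefore enough to compute the score on
a grid of mesh $n^{-1/20}$ in $\log\mu'$, with at most $Cn^{1/20}\log n$
points, and to use the nearest grid point. Eq.~(\ref{eq:pilot}) does not
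involve the penalty, and the bias bound holds at every grid point. The
standard deviations in Eq.~(\ref{eq:sd}) sum to at most $Cn^{-1/20}$.
\end{proof}

\section{Why one cannot go further}

We construct two distributions that look alike on $n$ points, while ridge
regression performs differently on $m$ points. They are Gaussian, and we
truncate them at the end.

Let $K=\lceil2\log n\rceil$, $p=20n+2(K+1)$, and $s=1/(2p)$. Take nodes
$a_0,\dots,a_K\in[0,1]$ and weights $\pi_j$ with $\sum\pi_j=0$ and
$\sum|\pi_j|=1$. Let $x\in\mathbb R^p$ have independent centred Gaussian
coordinates. There are $20n$ \emph{bulk} coordinates of variance $s$. For each
$j$ there is a \emph{signal} coordinate $\sqrt{sa_j}\,\gamma_j$ and a
\emph{twin} coordinate $\sqrt{sa_j}\,\tilde\gamma_j$. For $h\in[0,1]$ let
\[
	y=\sum_j\beta_j\gamma_j+\frac{\gamma+\gamma'}2,\qquad
	\beta_j=\bigl(h\pi_j^++(1-h)\pi_j^-\bigr)^{1/2},
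\]
where all the $\gamma$'s are independent standard normal variables. Then
$\Var y=1$. Call this distribution $\mathbb P_h$.

\begin{proposition}\label{prop:tv}
Let $X$ and $\mathbf y$ be the feature matrix and the target vector of $n$
points. If $\sum_j\pi_ja_j^k=0$ for $0\le k<K$, then the laws of
$(XX^T,\mathbf y)$ under $\mathbb P_0$ and $\mathbb P_1$ are within
$3n^{-1/2}$ in total variation.
\end{proposition}

\begin{proof}
Write $g_j,\tilde g_j,g,g'\in\mathbb R^n$ for the samples of
$\gamma_j,\tilde\gamma_j,\gamma,\gamma'$, and $\bar g_l$ for the standardized
bulk columns. For a small symmetric matrix $T$ and a vector $\xi$, tilt their
joint law by the factor $\exp(\tr(TXX^T)/s+\ip\xi{\mathbf y})$. Put
$R(a)=(I-2aT)^{-1}$ and $Z=R(1)-I$. The expectation of the tilting factor is
the Laplace transform of $(XX^T/s,\mathbf y)$. It depends on $h$ only through
the factor $\exp(\frac12\sum_j\beta_j^2\,\xi^TR(a_j)\xi)$. So its logarithmic
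derivative in $h$ is $\frac12\xi^T\Delta\xi$, where
$\Delta=\sum_j\pi_jR(a_j)$.

We have $R(a)=(I+Z)(I-(a-1)Z)^{-1}$. Expand the inverse as a geometric sum
with $K$ terms and a remainder. The $K$ terms cancel by assumption, which
leaves
\[
	\Delta=Z^K\sum_j\pi_j(a_j-1)^KR(a_j).
\]
Under the tilt all the vectors stay independent. The vectors $g$ and $g'$ have
mean $\xi/2$, the matrix $W_l=\bar g_l\bar g_l^T-I$ has mean $Z$, and
$\tilde g_j\tilde g_j^T$ has mean $R(a_j)$. Let $U$ be the average of
$W_{l_1}\cdots W_{l_K}$ over all ordered tuples of distinct bulk columns. Then
\[
	\Psi=2\,g^TU\Bigl(\sum_j\pi_j(a_j-1)^K\tilde g_j\tilde g_j^T\Bigr)g'
\]
has tilted mean $\frac12\xi^T\Delta\xi$. It follows that
\[
	\E_1f-\E_0f=\int_0^1\E_h[f\,\Psi]\,dh
\]
for every bounded measurable function $f$ of $(XX^T,\mathbf y)$. Indeed, the
two sides define finite signed measures whose Laplace transforms agree near
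the origin. So the total variation distance is at most
$\E|\Psi|\le2n(\E\|U\|_F^2)^{1/2}$, where the expectations are not tilted.

It remains to bound $\E\|U\|_F^2$. Two tuples are uncorrelated unless one is a
reordering of the other. Each entry of a product $W_{l_1}\cdots W_{l_K}$ is a
sum over walks $\alpha=(\alpha_0,\dots,\alpha_K)$ in $\{1,\dots,n\}$, and
$\E W_{ab}W_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. Hence
\[
	\E\|U\|_F^2\le(20n-K)^{-K}\sum_\alpha N(\alpha),
\]
where $N(\alpha)$ counts the ways to reorder and orient the $K$ edges of
$\alpha$ into a walk from $\alpha_0$ to $\alpha_K$.

Take the $2K$ ends of these edges, together with two extra symbols labelled
$\alpha_0$ and $\alpha_K$. Each such way splits them into pairs with equal
labels, and it can be recovered from this pairing. By Wick's formula,
$N(\alpha)\le\E\prod_{i=0}^K\eta_{\alpha_i}^2$ for a standard normal
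$\eta\in\mathbb R^n$. So
$\sum_\alpha N(\alpha)\le\E\|\eta\|^{2K+2}\le(n+2K)^{K+1}$. This gives
$\E\|U\|_F^2\le2ne^{-2K}\le2n^{-3}$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:risk}
Let $1\le t\le\log^2n$. There are numbers $t_1\in[ct,Ct]$ and $t_2\ge0$, which
do not depend on the nodes or the weights, such that $\E_h\Err(\hat\theta)$ is
affine in $h$ with slope
\[
	(1+t_2)\sum_j\pi_j\varphi(a_j)+O(n^{-1/3}),\qquad \varphi(a)=(1+t_1a)^{-2}.
\]
\end{proposition}

\begin{proof}
The test residual is linear in the targets. Changing the sign of $\gamma_j$ in
all points does not change the inner products of the features. So the
contributions of the summands of $y$ are orthogonal, and the slope is
$\sum_j\pi_jE_j$, where $E_j$ is the expected error when $y=\gamma_j$.

Let $G$ be the $m\times20n$ matrix of standardized bulk columns, and
$B=\lambda+sGG^T$. Let $Y$ hold the samples of the $\gamma_j$ and
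$\tilde\gamma_j$, and let $\Lambda$ be the diagonal matrix of their nodes. Put
\[
	N_1=sB^{-1},\qquad N_2=s^2B^{-1}GG^TB^{-1}=s(B^{-1}-\lambda B^{-2}),\qquad W_i=Y^TN_iY .
\]
For $y=\gamma_j$ we have $\hat\theta=X^T\alpha$, where $X$ now has $m$ rows and
\[
	\alpha=(B+sY\Lambda Y^T)^{-1}Ye_j=B^{-1}Yw,\qquad w=(I+\Lambda W_1)^{-1}e_j .
\]
Its error is
\[
	\|e_j-s\Lambda Y^T\alpha\|^2+s^2\|G^T\alpha\|^2=w^T(I+W_2)w .
\]

Let $t_i=\E\tr N_i$. By Jensen's inequality,
$sm/(\lambda+\frac12)\le t_1\le sm/\lambda$, so $t_1\in[ct,Ct]$. By
interlacing, deleting a column of $G$ changes $\tr N_i$ by at most
$2s/\lambda$. The Efron--Stein inequality then gives $\Var\tr N_i\le C/n$.
Given $G$, each entry of $W_i-(\tr N_i)I$ is centred, with variance at most
$2ms^2/\lambda^2\le Ct/n$. Hence $\E\|W_i-t_iI\|^2\le CK^2t/n$.

Let $w_0=e_j/(1+t_1a_j)$. Then
\[
	w-w_0=-(I+\Lambda W_1)^{-1}\Lambda(W_1-t_1I)w_0,\qquad
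	(I+\Lambda W_1)^{-1}=I-\Lambda^{1/2}(I+\Lambda^{1/2}W_1\Lambda^{1/2})^{-1}\Lambda^{1/2}W_1 ,
\]
so the inverse has norm at most $1+\|W_1\|$. Every fixed moment of
$\|W_i\|\le s\|Y\|_F^2/\lambda$ is bounded by a power of $\log n$. By
H\"older's inequality, $E_j=(1+t_2)\|w_0\|^2+O(n^{-1/3})$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By assumption $t\ge1$. Suppose that $t>\log^2n$. We then give the score more
data, namely the least $n'$ with $m/(\lambda n')\le\log^2n'$. The claimed
bound for $n'$ is a positive constant, and it implies the bound for $n$. So we
may assume $1\le t\le\log^2n$, and hence $m\le n^3$.

Replace $x$ by $0$ whenever $\|x\|>1$. As $\|x\|^2$ is at most $s$ times a
$\chi^2_p$ variable, this has probability at most $e^{-cn}$. The resulting
distributions satisfy Eq.~(\ref{eq:class}) with $L=4$. The law of the data
changes by an exponentially small amount. So does $\E\,\Err(\hat\theta)$, by
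Cauchy--Schwarz and $\lambda\|\hat\theta\|^2\le\sum y_i^2$. We may therefore
compute with $\mathbb P_h$.

Both $\mathcal P$ and $R^2(m,\lambda)$ are invariant under orthogonal maps of
$\mathbb R^p$. Clipping a score to $[-C,1]$ and averaging it over these maps
does not increase its worst-case error. So we may assume that the score is a
function of $(XX^T,\mathbf y)$. By Le Cam's two-point bound, it is now enough
to find two values of $h$ whose laws of $(XX^T,\mathbf y)$ are within $1/2$ in
total variation, and whose expected errors differ by $cn^{-C/\sqrt t}$.

Let $P_*$ be the best uniform approximation to $\varphi$ on $[0,1]$ of degree
less than $K$, and let $e_*\le1$ be its error. By the alternation theorem
there are $K+1$ nodes and weights as in Proposition~\ref{prop:tv} with
$\sum\pi_j\varphi(a_j)=e_*$. To bound $e_*$ from below, consider the polynomial
\[
	f(b)=1-(1+b)^2P_*(b/t_1).
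\]
It satisfies $f(-1)=1$. As $t_1\ge c$, we have $|f|\le4e_*$ on a fixed segment
$[0,c]\subseteq[0,1]$. Since $|P_*|\le2$ on $[0,1]$, the Bernstein--Walsh
inequality gives $|f|\le C\exp(CK/\sqrt{t_1})$ on the disc $|b|\le2$. Apply
the two-constants theorem to this disc with the segment removed. For a
constant $\omega\in(0,1)$ it gives
\[
	1\le(4e_*)^{\omega}\bigl(C\exp(CK/\sqrt{t_1})\bigr)^{1-\omega},
	\qquad\text{so that}\qquad e_*\ge c\,n^{-C/\sqrt t}.
\]

If $t$ exceeds a large constant $t_0$, then $e_*\ge cn^{-1/4}$, which
dominates the remainder in Proposition~\ref{prop:risk}. By
Propositions~\ref{prop:tv} and~\ref{prop:risk}, the values $h=0$ and $h=1$ are
then as required.

If $t\le t_0$, put instead the weights $\frac12$ and $-\frac12$ on the nodes
$0$ and $1$, and weight zero on the other nodes. By
Proposition~\ref{prop:risk} the slope is at least $c$. Take $h=\frac12$ and
$h=\frac12+c'/\sqrt n$. Given $x$, the target is Gaussian with mean and
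variance smooth in $h$, so the Kullback--Leibler divergence between the two
datasets is $O(c'^2)$. For small $c'$ they are within $1/2$ in total
variation. Their expected errors differ by $cn^{-1/2}$, which is at least
$cn^{-C/\sqrt t}$ when $C\ge\sqrt{t_0}/2$.
\end{proof}

\end{document}
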